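# Escape to infinity under Mann iteration beyond attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_{n+1}=(1-\alpha)x_n+\alpha Tx_n$, $0<\alpha<1$, in a normed space. Assume only that $\|Tx_{n+1}-Tx_n\|\le\|x_{n+1}-x_n\|$ and that the residuals $r_n=\|x_n-Tx_n\|$ have a limit $\eta>0$. An argument of Hester and Morales gives $\|x_n\|\to\infty$ when $\eta$ is attained. We prove that $r_n-\eta=O((1-\alpha)^{n/2})$ is enough. In dimension $d\ge2$ the exponent $n/2$ may be lowered to $(1-1/\lambda_d)n$, where $\lambda_d^{-1}+\dots+\lambda_d^{-d}=1$; thus $\lambda_2$ is the golden ratio. Examples in $\ell^\infty$ and $\ell^1_d$ show that neither bound can be multiplied by any factor tending to infinity. In inner product spaces the threshold for $r_n-r_{n+1}$ has order $n^{-2}$, and we find its exact constant.

*Keywords:* Mann iteration; nonexpansive mapping; unbounded orbit; sharp rate

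*Classification:* 47H09, 47H10, 47J26

## 1. Introduction

The process

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n \tag{1}$$

goes back to W. R. Mann [11]. In 1976 S. Ishikawa [8] proved that the residuals $\|x_n-Tx_n\|$ of a bounded iteration tend to $0$ if $T$ is nonexpansive and the steps are nonsummable and bounded away from $1$. As the version of K. Goebel and W. A. Kirk [6] makes clear, the only property of $T$ needed is

$$\|Tx_{n+1}-Tx_n\|\le\|x_{n+1}-x_n\|\quad\text{for all }n. \tag{2}$$

This also holds for directionally nonexpansive mappings [9], [10] and, when $\alpha_n\ge1/2$, for the mappings of T. Suzuki [14].

Under (2) the residuals decrease to a limit $\eta$. A. Hester and C. H. Morales [7, Theorem 1] showed that if $\eta$ is positive and *attained*, then $\|x_n\|\to\infty$. They state this for nonexpansive mappings, but derive it from their Lemma 4, which assumes only (2). For nonexpansive self-mappings of convex sets, their Theorem 2 makes attainment superfluous. Under (2) it cannot be omitted, and we determine how far it can be relaxed. There are three answers.

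In arbitrary normed spaces, an exponential rate of convergence to $\eta$ suffices (Theorem 1). For every constant step this rate is best possible, even for mappings whose Lipschitz constant is as close to $1$ as we please (Theorem 3).

In dimension $d$ a slower rate suffices (Theorem 2), again best possible for every constant step (Theorem 3). It is governed by the number $\lambda_d\in(1,2)$ defined by

$$\lambda_d^{-1}+\lambda_d^{-2}+\dots+\lambda_d^{-d}=1,\qquad d\ge2.$$

In inner product spaces, with a constant step, the threshold is polynomial. Its constant comes from the equation $c\log c=3\pi/2$ (Theorem 4).

In all that follows, $X$ is a real normed space, $K\subset X$, $T\colon K\to X$, and the iteration (1) stays in $K$. As in [7], we assume $0<\alpha_n\le a<1$ and $\sum\alpha_n=\infty$. We write

$$\sigma_n=\sum_{k<n}\alpha_k,\quad v_n=Tx_n-x_n,\quad r_n=\|v_n\|,\quad \eta=\lim r_n,\quad \varepsilon_n=r_n-\eta.$$

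For $\lambda>1$, the condition that replaces attainment is

$$\varepsilon_n=O\Big(\prod_{k:\ \sigma_n/\lambda\le\sigma_k<\sigma_n}(1-\alpha_k)\Big). \tag{H$_\lambda$}$$

For a constant step $\alpha$ it reads $\varepsilon_n=O((1-\alpha)^{(1-1/\lambda)n})$.

## 2. Preliminaries

**Lemma 1.** *Condition (2) is equivalent to*

$$\|v_{n+1}-(1-\alpha_n)v_n\|\le\alpha_nr_n\quad\text{for all }n, \tag{3}$$

*and it implies $r_{n+1}\le r_n$.*

Proof: We have $x_{n+1}-x_n=\alpha_nv_n$ and $Tx_{n+1}-Tx_n=v_{n+1}-(1-\alpha_n)v_n$. □

Given a $1$-Lipschitz curve $\gamma$ in $X$, call an interval $[p,q]$ *straight* if $\|\gamma(q)-\gamma(p)\|=q-p$. Equivalently, some functional $\varphi$ of norm one satisfies $\varphi(\gamma(t)-\gamma(s))=t-s$ for $s,t\in[p,q]$. We then say that $\varphi$ *norms* the interval.

For $d\ge2$ and $\lambda=\lambda_d$, put

$$b_i=\tfrac12(\lambda^{-1}+\dots+\lambda^{-i}),\qquad b_{d+i}=\tfrac12+b_i\qquad(0\le i\le d).$$

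Then $b_0=0$, $b_d=\frac12$, $b_{2d}=1$, and

$$b_{d+k}=\lambda b_{k+1}\qquad(0\le k<d). \tag{4}$$

Let $I_i=(b_{i-1},b_i)$ for $1\le i\le2d$.

**Lemma 2.** *Let $\dim X\le d$ and $\lambda=\lambda_d$. Let $\gamma\colon[0,1]\to X$ be $1$-Lipschitz, with $\gamma(0)=\gamma(1)$, and suppose that $[u/\lambda,u]$ is straight for every $u\in(0,1]$. Then $X$ has a basis $f_1,\dots,f_d$ of unit vectors such that, with $f_{d+i}=-f_i$, we have $\gamma'=f_i$ on $I_i$ for $1\le i\le 2d$. Moreover, there are functionals $\varphi_0,\dots,\varphi_d$ of norm one with*

$$\varphi_k(f_{k+1})=\dots=\varphi_k(f_{k+d})=1,\qquad \varphi_0=-\varphi_d.$$

Proof: Since the curve is closed, straight intervals have length at most $\frac12$. Fix a small $\delta>0$. Starting from $q_d=1$, define downwards

$$p_k=\min\{p:[p,q_k]\text{ is straight}\},\qquad q_{k-1}=\lambda p_k-\delta.$$

Put $e_k=p_k-b_k$. The length bound and (4) give

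$$e_d\ge0,\qquad e_k\ge\lambda e_{k+1}-\delta. \tag{5}$$

For small $\delta$, therefore, all of $q_d,\dots,q_0$ are positive and the definition makes sense. Since $p_k\le q_k/\lambda$, both $p_k$ and $q_k$ increase strictly with $k$.

We claim that $q_0\le p_d$. Otherwise put $p_{d+1}=q_0$ and

$$w_k=\frac{\gamma(p_k)-\gamma(p_{k-1})}{p_k-p_{k-1}}\qquad(1\le k\le d+1).$$

Let $\psi_j$ norm $[p_j,q_j]$, $0\le j\le d$. Then $\psi_j(w_k)=1$ for $j<k$, while the minimality of $p_k$ gives $\psi_k(w_k)<1$ for $1\le k\le d$. Apply $\psi_1-\psi_0,\dots,\psi_d-\psi_0$ and finally $\psi_0$ to a linear relation among the $w_k$. Its coefficients vanish one after another. Thus $X$ contains $d+1$ independent vectors, which proves the claim.

The claim says that $\lambda e_1-\delta\le e_d$. Together with (5), this gives $(\lambda^d-1)e_d=O(\delta)$, and then $e_k=O(\delta)$ for $1\le k\le d$. Letting $\delta\to0$, we find that $[b_k,b_{k+d}]$ is straight for these $k$. Let $\varphi_k$ norm it.

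This interval has length $\frac12$ and the curve is closed. Hence $\varphi_k\circ\gamma$ has slope $1$ inside it and slope $-1$ outside. For $i\le d$, the slope on $I_i$ is therefore $1$ if $k<i$ and $-1$ if $k\ge i$, and the signs on $I_{d+i}$ are opposite. This $d\times d$ matrix of signs is invertible. So $\varphi_1,\dots,\varphi_d$ form a basis of $X^*$, and the assertions follow with $\varphi_0=-\varphi_d$. □

## 3. Ishikawa

Following Hester and Morales [7, Lemma 4], we take a functional that norms the last residual and carry it backwards along the iteration. We keep each decrease $r_k-r_{k+1}$ with its own weight, which yields the optimal exponent.

Choose $J_n\in X^*$ with $\|J_n\|=1$ and $J_n(v_n)=r_n$. For $\|\varphi\|\le1$ set

$$\Delta_\varphi(m)=r_m-\varphi(v_m)\ge0,\qquad S_\varphi(s,t)=\sum_{m:\ s\le\sigma_m<t}\alpha_m\Delta_\varphi(m).$$

**Lemma 3.** *Assume (2) and (H$_\lambda$). Then $E=\sum\alpha_n\varepsilon_n<\infty$, and there is a constant $C$ such that*

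$$\Delta_{J_n}(m)\le Ce^{\sigma_n/\lambda-\sigma_m}\qquad(m\le n). \tag{6}$$

*In particular, $S_{J_n}(\sigma_n/\lambda,\sigma_n)\le eC$.*

Proof: Let $Q_n=\prod_{k<n}(1-\alpha_k)$, so that $Q_n/Q_k\le e^{\sigma_k-\sigma_n}$ for $k\le n$. Let $m(n)$ be the least index with $\sigma_{m(n)}\ge\sigma_n/\lambda$. The hypothesis is

$$\varepsilon_n\le C_0Q_n/Q_{m(n)}\le C_0e^{1-(1-1/\lambda)\sigma_n},$$

so $E<\infty$.

Fix $n$ and write $\Delta=\Delta_{J_n}$. Applying $J_n$ in (3) gives

$$(1-\alpha_k)\Delta(k)\le\Delta(k+1)+\varepsilon_k-\varepsilon_{k+1}.$$

Divide by $Q_{k+1}$ and add over $m\le k<n$. Since $\Delta(n)=0$, summation by parts yields

$$\frac{\Delta(m)}{Q_m}\le\sum_{k<n}\frac{\varepsilon_k-\varepsilon_{k+1}}{Q_{k+1}}\le\varepsilon_0+\sum_{k<n}\frac{\alpha_k\varepsilon_k}{Q_{k+1}}\le\varepsilon_0+\frac{C_0}{1-a}\sum_{k<n}\frac{\alpha_k}{Q_{m(k)}}.$$

Now $Q_{m(n)}/Q_{m(k)}\le e^{1-(\sigma_n-\sigma_k)/\lambda}$ and $\sum_{k<n}\alpha_ke^{-(\sigma_n-\sigma_k)/\lambda}\le\lambda$. Hence $\Delta(m)\le C_1Q_m/Q_{m(n)}$, which gives (6) for $m\ge m(n)$. For $m<m(n)$ use $\Delta(m)\le2r_0$. The last assertion follows from $\sum_{\sigma_m\ge s}\alpha_me^{s-\sigma_m}\le e$. □

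**Lemma 4.** *Assume (2), $\eta>0$ and $E<\infty$. If $\sigma_{N'}\le s\le t\le\sigma_N$ and $\|\varphi\|\le1$, then*

$$t-s\le\frac{\sigma_N-\sigma_{N'}}2+1+\frac{\|x_N-x_{N'}\|+S_\varphi(s,t)+E}{2\eta}.$$

Proof: The sum $\ell$ of the $\alpha_m$ with $s\le\sigma_m<t$ is at least $t-s-1$. Using $\varphi(v_m)\ge-r_m$ for the remaining indices, we get

$$\varphi(x_N-x_{N'})\ge\eta\ell-S_\varphi(s,t)-\eta(\sigma_N-\sigma_{N'}-\ell)-E.\qquad\square$$

**Theorem 1.** *In any normed space, if (2) and (H$_2$) hold and $\eta>0$, then $\|x_n\|\to\infty$.*

Proof: Suppose that $\{x_N\}_{N\in\mathcal N}$ is bounded for some infinite set $\mathcal N$. Take $N',N\in\mathcal N$ with $\sigma_N\ge2\sigma_{N'}$. Apply Lemma 4 with $\varphi=J_N$, $s=\sigma_N/2$ and $t=\sigma_N$. By Lemma 3, it bounds $\sigma_{N'}$ by a constant independent of $N'$. This is impossible. □

## 4. Main results

The closest earlier estimates are [7, Lemma 4] and the inequality of Goebel and Kirk [6]. For a constant step and $\varepsilon_n=O((1-\alpha)^{\kappa n})$, the latter, combined with the triangle inequality, gives escape when $\kappa>1$. The results of J. Borwein, S. Reich and I. Shafrir [2] on minimal displacement, and the sharp residual bounds of [3], [4], concern fully nonexpansive mappings. M. Edelstein's unbounded recurrent orbit [5], see also [1], has $\alpha_n=1$.

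Our examples come from letting $Tx_n$ run along a prescribed curve while $x_n$ follows it. The device of constructing an orbit first and then extending the mapping in $\ell^\infty$ was used by M. Bravo and R. Cominetti [3].

**Lemma 5 (Pursuit).** *Let $0<\alpha<1$, $\beta=1-\alpha$ and $0<\kappa\le\frac12$. Let $g(0)=0$ and*

$$\tfrac\kappa2(t-s)\le g(t)-g(s)\le\kappa(t-s)\qquad(0\le s\le t).$$

*For all sufficiently large $R$ the following holds. Let $\Gamma\colon[0,\infty)\to X$ be a $1$-Lipschitz curve for which $[0,R]$ and all the intervals $[t-g(t),t]$ are straight. Then there are distinct points $x_n$ and a mapping $T\colon\{x_n\}\to X$ satisfying (1) with step $\alpha$, satisfying (2), and such that*

$$\eta=1/\alpha,\qquad\varepsilon_n=O(\beta^{g(n)}),\qquad\sup_n\|x_n-\Gamma(n)\|<\infty.$$

*If also $\|\Gamma(s)-\Gamma(t)\|\ge\min\{|s-t|,R\}$ for all $s,t$, then $T$ is Lipschitz, with a constant that depends only on $\alpha$ and $R$ and tends to $1$ as $R\to\infty$.*

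Proof: Put $\ell_k=\lfloor g(k)\rfloor-1$. Choose $n_0$ so that $\ell_k\ge1$ for $k>n_0$ and $5\sum_{k>n_0}k\beta^{\ell_k}\le1$. Let $R\ge n_0+4$, and define

$$h_n=1+5\sum_{k>\max(n,n_0)}\beta^{\ell_k},\qquad\tau_n=\sum_{k<n}h_k,\qquad y_n=\Gamma(\tau_n).$$

Then $h_n$ is nonincreasing, $h_n\le2$, $n\le\tau_n\le n+1$, and $h_n-1=O(\beta^{g(n)})$.

Let $\psi$ norm $[0,R]$. Take $v_0$ in the nonempty open set where $\alpha\psi(v_0)>2$ and $\alpha\|v_0\|<3$. Put $x_0=y_0-v_0$ and $x_{n+1}=\beta x_n+\alpha y_n$. Each $x_n$ is $-\beta^nv_0$ plus a vector independent of $v_0$. By avoiding countably many values of $v_0$, we make the $x_n$ distinct and can define $Tx_n=y_n$.

We have $v_{n+1}=\beta v_n+y_{n+1}-y_n$. Induction gives $\alpha r_n\le3$ and

$$\alpha\psi(v_k)\ge h_k\qquad\text{whenever }\tau_k\le R. \tag{7}$$

If $1\le\ell\le k$ and $\varphi$ norms $[\tau_{k-\ell},\tau_k]$, the same recursion gives

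$$\alpha\varphi(v_k)\ge\alpha\sum_{i=k-\ell}^{k-1}\beta^{k-1-i}h_i-3\beta^\ell\ge h_{k-1}-5\beta^\ell. \tag{8}$$

For $k>n_0$, the interval $[\tau_{k-\ell_k},\tau_k]$ has length at most $g(k)\le g(\tau_k)$, so it is straight. Hence (8) gives $\alpha r_k\ge h_k$. For $k\le n_0$ this follows from (7). Since $\|y_{k+1}-y_k\|\le h_k$, condition (2) holds.

Next,

$$0\le\alpha r_{n+1}-1\le\beta(\alpha r_n-1)+\alpha(h_n-1).$$

Iterate this and use $\beta^{n-k+g(k)}\le\beta^{g(n)+(1-\kappa)(n-k)}$. We obtain $\alpha r_n-1=O(\beta^{g(n)})$. Also $\|x_n-\Gamma(n)\|\le1+3/\alpha$.

Assume the additional hypothesis, and let $m<n$. If $\|y_n-y_m\|\ge R/2$, then

$$\|x_n-x_m\|\ge\Big(1-\frac{12}{\alpha R}\Big)\|y_n-y_m\|.$$

Otherwise $\tau_n-\tau_m<R/2$. Put $\ell=\lfloor R/2\rfloor-1$. If $m\ge\ell$, the interval $[\tau_{m-\ell},\tau_n]$ has length at most $R$ and is straight, so one functional satisfies (8) for all $m\le k<n$. If $m<\ell$, then $\tau_n\le R$ and (7) applies. In both cases, summing over $m\le k<n$ gives

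$$\|x_n-x_m\|\ge(1-5\beta^\ell)(\tau_n-\tau_m)\ge(1-5\beta^\ell)\|y_n-y_m\|$$

for large $R$. □

**Theorem 2 (Dimension).** *Let $\dim X\le d$, where $d\ge2$. If (2) and (H$_{\lambda_d}$) hold and $\eta>0$, then $\|x_n\|\to\infty$.*

Proof: Write $\lambda=\lambda_d$, and suppose that $\{x_N\}_{N\in\mathcal N}$ is bounded for some infinite set $\mathcal N$. Let $x(\cdot)$ be the piecewise affine curve with $x(\sigma_n)=x_n$. After shrinking $\mathcal N$, the curves

$$u\mapsto\frac{x(\sigma_Nu)-x_0}{\eta\sigma_N},\qquad0\le u\le1,$$

converge uniformly to a closed curve $\gamma$. It is $1$-Lipschitz because $r_n\to\eta$. By Lemma 3, every $[u/\lambda,u]$ is straight. Let $f_i$ and $\varphi_k$ be given by Lemma 2.

Call a quantity *negligible* if it is $O(e^{-c\sigma_N})$ for some $c>0$ as $N\to\infty$ in $\mathcal N$, uniformly in the indices concerned. Let $n(u)$ be the least index with $\sigma_{n(u)}\ge u\sigma_N$. To a nondegenerate closed subinterval of $I_i$ we associate the vector

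$$w_i=\frac{\sum\alpha_mv_m}{\sum\alpha_mr_m},$$

where the sums run over those $m$ for which $\sigma_m/\sigma_N$ lies in the subinterval. Then $\|w_i\|\le1$ and $w_i\to f_i$.

*Step 1: the functionals between turns.* Let $0\le k\le d$ and fix $u\in I_{k+d}$. When $k=d$, allow $u=1$ as well. We show that $\psi=J_{n(u)}-\varphi_k$ is negligible.

We have $u/\lambda<b_{k+1}$, by (4) if $k<d$, and by $1/\lambda<b_{d+1}$ if $k=d$. So $(u/\lambda,u)$ contains closed subintervals of each of $I_{k+1},\dots,I_{k+d}$. For the associated vectors, (6) shows that $1-J_{n(u)}(w_i)$ is negligible. Since $\psi(f_i)\le0$ and $\varphi_k(w_i)\le1$,

$$|\psi(f_i)|\le\|\psi\|\,\|f_i-w_i\|+1-J_{n(u)}(w_i).$$

These $f_i$ form a basis and $w_i\to f_i$, so $\|\psi\|$ is negligible.

By (6) and a finite covering, $\Delta_{\varphi_k}(m)$ is now negligible whenever $\sigma_m/\sigma_N$ stays in a compact subset of

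$$U_k=(b_{k+d-1}/\lambda,\ b_{k+d}).$$

Here $U_k=(b_k,b_{k+d})$ for $k\ge1$, and $U_0\supset[b_1,b_d)$.

*Step 2: the functionals at a turn.* Fix $\delta>0$ smaller than a quarter of the length of every $I_i$. Let $0\le k<d$ and

$$n(b_{k+d}-\delta)\le n\le n(b_{k+d}+\delta).$$

Define $\theta_n\in[0,1]$ by $J_n(f_{k+1})=1-2\theta_n$. The functional

$$J_n-(1-\theta_n)\varphi_k-\theta_n\varphi_{k+1} \tag{9}$$

vanishes at $f_{k+1}$. The middle thirds of $I_{k+2},\dots,I_{k+d}$ lie in $U_k\cap U_{k+1}$. On the associated vectors $w_i$, each of $J_n,\varphi_k,\varphi_{k+1}$ differs negligibly from $1$, by (6) and Step 1. Together with $f_{k+1}$, these vectors converge to a basis. Hence (9) is negligible.

By Step 1, $\theta_n$ is near $0$ at the start of this range and near $1$ at its end. Choose an index $n_k$ with $\theta_{n_k}\le\frac12\le\theta_{n_k+1}$. All the quantities $\Delta$ are nonnegative, so up to negligible errors

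$$\Delta_{\varphi_k}(m)\le2\Delta_{J_{n_k}}(m),\qquad\Delta_{\varphi_{k+1}}(m)\le2\Delta_{J_{n_k+1}}(m) \tag{10}$$

for every $m$. By Step 1, the first inequality also holds for $k=d$ with $n_d=N$.

*Step 3: comparison of lengths.* Put $t_k=\sigma_{n_k}$. We claim that

$$S_{\varphi_0}(t_0/\lambda,t_0)=O(1),\qquad S_{\varphi_k}(t_{k-1}/\lambda,t_k)=O(1)\quad(1\le k\le d). \tag{11}$$

Indeed, (6) and (10) bound the contributions from $\sigma_m\in[t_k/\lambda,t_k)$ and, for $k\ge1$, from $\sigma_m\in[t_{k-1}/\lambda,t_{k-1}]$. For any remaining indices, $\sigma_m/\sigma_N$ lies in a fixed compact subset of $U_k$, so their contribution is negligible.

Fix $N'\in\mathcal N$, let $N$ be large, and put $H=(\sigma_N-\sigma_{N'})/2$ and $s=t_{d-1}/\lambda$. The constants below depend on neither $N$ nor $N'$. Lemma 4 and (11) give

$$t_k\le H+t_{k-1}/\lambda+O(1)\qquad(1\le k\le d). \tag{12}$$

Since $\Delta_{\varphi_0}+\Delta_{\varphi_d}\ge2\eta$, the first and last intervals in (11) overlap in length $O(1)$. Thus $t_0\le s+O(1)$. Combining this with (12) for $k<d$, we get

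$$s\le(\lambda^{-1}+\dots+\lambda^{1-d})H+\lambda^{-d}s+O(1)=(1-\lambda^{-d})H+\lambda^{-d}s+O(1).$$

Hence $s\le H+O(1)$. Now (12) with $k=d$ gives $\sigma_N\le\sigma_N-\sigma_{N'}+O(1)$, which fails for large $N'$. □

**Theorem 3 (Return).** *Let $0<\alpha<1$ and let $M_n\to\infty$. In each of the following cases there is an iteration with constant step $\alpha$ that satisfies (2), has $\eta>0$, and has a bounded subsequence.*

(1) *$X=\ell^\infty$, the mapping $T\colon X\to X$ is $L$-Lipschitz for a prescribed $L>1$, and $\varepsilon_n=O(M_n(1-\alpha)^{n/2})$.*

(2) *$X=\ell^1_d$ with $d\ge2$, and $\varepsilon_n=O(M_n(1-\alpha)^{(1-1/\lambda_d)n})$.*

Proof: Let $\lambda=2$ in the first case and $\lambda=\lambda_d$ in the second. Put $\kappa=1-1/\lambda$. Choose an unbounded, nondecreasing, $\frac\kappa2$-Lipschitz function $\omega$ with $\omega(0)=0$, growing so slowly that $(1-\alpha)^{-\omega(n)}=O(M_n)$. Set $g(t)=\kappa t-\omega(t)$, and take $R$ large enough for Lemma 5.

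Define $z_0=0$ and $z_{j+1}=z_j+2H_j$, where $H_j\ge R$ and $\omega(H_j)\ge z_j$. We shall construct a $1$-Lipschitz curve $\Gamma$ such that

- (a) $[z_j+u/\lambda,\ z_j+u]$ is straight for $0<u\le2H_j$;
- (b) $[0,H_0]$ and all the intervals $[z_j+H_j,\ z_{j+1}+H_{j+1}]$ are straight;
- (c) the sequence $\Gamma(z_j)$ is bounded.

If $z_j+H_j\le t\le z_{j+1}$, then (a) provides a straight interval ending at $t$ of length $\kappa(t-z_j)\ge g(t)$. If $z_{j+1}\le t\le z_{j+1}+H_{j+1}$, then (b) provides one of length $t-z_j-H_j\ge\frac12(t-z_j)\ge g(t)$. Thus Lemma 5 applies and gives the stated rate, and (c) gives a bounded subsequence.

For part (1), let $Z=\{z_0,z_1,\dots\}$ and

$$\mu(s,t)=\min\{|s-t|,\ R+\operatorname{dist}(s,Z)+\operatorname{dist}(t,Z)\}.$$

This is a separable metric on $[0,\infty)$. Let $\Gamma$ be an isometric embedding of it into $\ell^\infty$. The inequality $t-s\le\operatorname{dist}(s,Z)+\operatorname{dist}(t,Z)$ holds for the intervals $[s,t]$ in (b), and for every subinterval of $[z_j,z_{j+1}]$ of length at most $H_j$. This proves (a) and (b), and (c) holds because $\mu(z_i,z_j)\le R$.

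The last part of Lemma 5 applies, so $T$ is $L$-Lipschitz on the orbit if $R$ is large. A real Lipschitz function on a subset of a metric space extends with the same constant [12]. Extending each coordinate gives an $L$-Lipschitz self-mapping of $\ell^\infty$.

For part (2), let $e_1,\dots,e_d$ be the unit vector basis. Let $\gamma(0)=0$, with $\gamma'=e_i$ on $I_i$ and $\gamma'=-e_i$ on $I_{d+i}$. Then $\gamma(1)=0$. Define

$$\Gamma(z_j+2H_ju)=(-1)^j\,2H_j\gamma(u),\qquad0\le u\le1.$$

An interval on which every coordinate is monotone is straight in $\ell^1_d$. By (4), $(u/\lambda,u)$ cannot meet both $I_i$ and $I_{d+i}$, which gives (a). The second half of each loop uses the same directions as the first half of the next, which gives (b). Finally, $\Gamma(z_j)=0$. □

Let $c_*\approx3.644$ be the solution of $c\log c=3\pi/2$. The first part of the next proof projects onto an intermediate tangent, as in the classical proof of Schur's comparison theorem for curves [13].

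**Theorem 4 (Inner product).** *Let the step be a constant $\alpha\in(0,1)$, let $\eta>0$, and put*

$$C_*=\frac{c_*^2(1-\alpha)\eta}{2\alpha}.$$

(1) *In an inner product space, every iteration satisfying (2), $r_n\to\eta$ and $\limsup n^2(r_n-r_{n+1})<C_*$ has $\liminf\|x_n\|/n>0$.*

(2) *For every $C>C_*$ there is an iteration in the Euclidean plane that satisfies (2), has $r_n=\eta+C/(n+n_0)$ for some $n_0$, and has a bounded subsequence.*

Proof: Let $\rho_n=r_n-r_{n+1}$, and let $\theta_n\in[0,\pi]$ be the angle between $v_n$ and $v_{n+1}$. Squaring shows that (3) is equivalent to

$$4(1-\alpha)r_nr_{n+1}\sin^2(\theta_n/2)\le\rho_n(2\alpha r_n-\rho_n). \tag{13}$$

In part (1) it follows that $\theta_n\le c/n$ for large $n$, with some $c\in(0,c_*)$. Put $s=e^{-\pi/(2c)}$ and $t_0=e^{-3\pi/(2c)}$. For $0<t\le1$, the angle between $v_{\lfloor tn\rfloor}$ and $v_{\lfloor sn\rfloor}$ is at most $c|\log(t/s)|+o(1)$. Project $x_n-x_0$ onto the direction of $v_{\lfloor sn\rfloor}$. Fatou's lemma gives

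$$\liminf\frac{\|x_n-x_0\|}{\alpha\eta n}\ge-t_0+\int_{t_0}^1\cos\Big(c\log\frac ts\Big)\,dt=\frac{c(1-ct_0)}{1+c^2}.$$

This is positive because $c\log c<3\pi/2$.

For part (2), identify the plane with $\mathbb C$. Take $n_0$ so large that $\rho_n<2\alpha r_n$ for all $n$. Put $x_0=0$, $v_n=r_ne^{i\psi_n}$ with $\psi_0=0$, and $x_{n+1}=x_n+\alpha v_n$. There are numbers $\Theta_n>0$ with $\lim n\Theta_n>c_*$ such that (13) holds whenever $|\psi_{n+1}-\psi_n|<\Theta_n$.

Suppose that finitely many angles have been chosen. Keep the angle constant up to a large index $N$, and set $\psi_{n+1}-\psi_n=c/n$ for $n\ge N$, with $c$ near $c_*$. Let $x(\cdot)$ be the piecewise affine curve with $x(n)=x_n$. As $N\to\infty$, the continuous maps $(c,t)\mapsto e^{-i\psi_N}x(Nt)/(\alpha\eta N)$ converge, uniformly near $(c_*,c_*)$, to

$$\zeta(c,t)=1+\int_1^tu^{ic}\,du=\frac{ic+t^{1+ic}}{1+ic}.$$

At $(c_*,c_*)$ we have

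$$\zeta=0,\qquad\partial_t\zeta=-i,\qquad\operatorname{Re}\partial_c\zeta=\frac{3\pi/2+c_*}{1+c_*^2}>0.$$

The zero is nondegenerate. By the stability of the Brouwer degree, the approximating map has a nearby zero for large $N$. For that value of $c$, some $n>N$ satisfies $|x_n|\le\alpha r_0$, and we stop there.

The constraints on the angles are strict. We may therefore perturb the new angles one after another so that all points are distinct and $|x_n|<\alpha r_0+1$. Repeat this construction indefinitely and define $Tx_n=x_n+v_n$. □

## 5. Remarks

**Example 1.** Take $\alpha_n=\frac12$, and suppose that (2) holds, $\eta>0$ and $\varepsilon_n=O(q^n)$. By Theorems 1–3, these assumptions force $\|x_n\|\to\infty$

- in all normed planes if and only if $q\le2^{-(3-\sqrt5)/2}\approx0.767$;
- in all three-dimensional spaces if and only if $q\le2^{-(1-1/\lambda_3)}\approx0.729$;
- in all normed spaces if and only if $q\le2^{-1/2}\approx0.707$.

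**Example 2.** The orbits in Theorem 3(2) and Theorem 4(2) have accumulation points, but they are unbounded by [7, Lemma 4]. Thus Theorems 2 and 3 of [7] do not extend to the hypothesis of that lemma, even in the plane. Conversely, [7, Theorem 2] shows that $L=1$ is impossible in our Theorem 3(1).

Theorems 1 and 2 allow variable steps, but we have proved their sharpness only for constant steps. The finite-dimensional examples define $T$ on the orbit, as the setting of [7, Lemma 4] permits, and we make no claim about continuous extensions of those mappings.
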